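# The contraction-proximal point algorithm with slowly vanishing relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a strong convergence theorem for the contraction-proximal point algorithm with anchoring weights $\lambda_n$ and relative error tolerances $\eta_n$. It applies to every maximal monotone operator with a zero and contains both theorems of Tian and Wang. The tolerances may depend on an angle modulus $\kappa_n\in[1,\lambda_n^{-1/2}]$ of the operator. Suppose, besides the standard assumptions, that the parameters vary by bounded factors on dyadic ranges and that $\liminf n\lambda_n>0$. Then the known condition $\eta_n=o(\sqrt{\lambda_n})$ can be replaced by $\eta_n=o(1/\kappa_n)$. For such parameters, $\eta_n\to0$ suffices for subdifferentials and angle-bounded operators, while $o$ cannot be replaced by $O$ for any normal linear operator with $\kappa_n\to\infty$.

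**MSC:** 47H05; 47J25; 65J15; 90C25

**Keywords:** maximal monotone operator; proximal point algorithm; relative error; angle-bounded operator

## 1 Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and suppose that the inclusion
$$0\in Ax$$
has a nonempty solution set $S$. Convex minimization problems and monotone variational inequalities are the standard examples. The proximal point algorithm of Rockafellar [1] approximates a solution by iterating the resolvents $J_c=(I+cA)^{-1}$, but it may converge only weakly [2]. Kamimura and Takahashi [3] and Xu [4] obtained norm convergence by adding an anchor $u\in\mathcal H$. This leads to the contraction-proximal point algorithm (CPPA)
$$\tilde x_n=J_{c_n}(x_n+e_n),\qquad x_{n+1}=\lambda_nu+(1-\lambda_n)\tilde x_n,\tag{1}$$
where $\lambda_n\in(0,1)$ and $e_n$ is an error. We study it under the relative criterion
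$$\|e_n\|\le\eta_n\|\tilde x_n-x_n\|.\tag{2}$$

For the algorithm without anchor, Rockafellar used (2) with $\sum\eta_n<\infty$, and Han and He [5] with $\sum\eta_n^2<\infty$. Ceng, Wu and Yao [6] carried the latter condition over to the CPPA when $c_n\to\infty$. Tian and Wang [7, Theorems 1 and 2] then proved that $x_n$ converges strongly to the projection $P_S(u)$ if

- (i) $c_n\ge c>0$;
- (ii) $\lim_n\lambda_n=0$, $\sum_n\lambda_n=\infty$;
- (TW) either $\sum_n\eta_n^2<\infty$ or $\lim_n\eta_n^2/\lambda_n=0$.

Related anchored schemes were later treated in [8, 9], and absolute errors are studied in [10–13]. The methods of Solodov and Svaiter [14, 15] admit a constant relative tolerance, but they add projection steps. For (1)–(2) itself we know of no published result that goes beyond the order $\sqrt{\lambda_n}$. With the usual choice $\lambda_n=1/(n+2)$, condition (TW) allows $\eta_n=n^{-p}$ only for $p>1/2$.

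This raises the question of how much accuracy a given operator really needs. We attach to each $A$ numbers $\kappa_n\in[1,\lambda_n^{-1/2}]$, obtained by relaxing the angle-boundedness of Brézis and Browder [16] (see also [17]). Theorem 1 replaces (TW) by a weaker condition involving these numbers, for all parameters satisfying (i) and (ii). Suppose in addition that $c_n$ and $\lambda_n$ vary by bounded factors on dyadic ranges and that $\liminf n\lambda_n>0$. Then we obtain the following.

- The condition $\kappa_n\eta_n\to0$ suffices. It reduces to $\eta_n\to0$, with no rate, for subdifferentials, angle-bounded operators, strongly monotone operators, and affine operators in finite dimension (Theorem 2).
- If $\dim\mathcal H\ge2$ and $\limsup\eta_n<1$, we determine exactly which tolerances give convergence for all subdifferentials. For $\lambda_n=1/(n+2)$ they are those whose Cesàro means tend to zero (Theorem 3).
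- For each normal linear operator with $\kappa_n\to\infty$, convergence can fail when $\kappa_n\eta_n$ is merely bounded (Theorem 4). Every exponent $\gamma\in(0,1/2]$ occurs in a sharp condition $\eta_n=o(\lambda_n^\gamma)$ (Example 1).

The proof in [7] rests on a one-step inequality. We estimate the residuals over long runs of steps instead. The models for this estimate are Brézis's smoothing inequality for subdifferentials [18] and de Simon's Fourier proof of maximal regularity for linear equations [19]; see [20] for linear time-discrete versions.

Section 2 introduces the modulus and proves the estimate. Section 3 contains the convergence theorems and the results on sharpness.

## 2 Some lemmas

We write $\mathcal G(A)$ for the graph of $A$. Each $J_c$ is everywhere defined and nonexpansive, and its fixed point set is the closed convex set $S$ (see [21]). A *subdifferential* always means that of a proper, lower semicontinuous, convex function.

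Let $c>0$ and $\lambda\in(0,1)$. For three points $(y_i,v_i)\in\mathcal G(A)$ put
$$q_{ij}=c\langle v_i-v_j,y_i-y_j\rangle+c^2\|v_i-v_j\|^2+\lambda\|y_i-y_j\|^2 .$$
The *angle modulus* $\kappa(c,\lambda)$ of $A$ is the least $\kappa\ge1$ such that
$$c\langle v_1-v_2,y_2-y_3\rangle\le\kappa\,(q_{12}+q_{23}+q_{13})\tag{3}$$
for all such triples. The modulus of $cA$ at $(1,\lambda)$ equals $\kappa(c,\lambda)$. Recall that $A$ is *angle-bounded* with constant $\sigma$ if all triples satisfy
$$\langle v_1-v_2,y_2-y_3\rangle\le\sigma\langle v_1-v_3,y_1-y_3\rangle .$$

**Lemma 1** *Let $A$ be maximal monotone.*

- (a) $1\le\kappa(c,\lambda)\le\lambda^{-1/2}$.
- (b) *If $c'/c$ and $\lambda'/\lambda$ lie in $[1/R,R]$, then $\kappa(c',\lambda')\le R^2\kappa(c,\lambda)$.*
- (c) *If $A$ is a subdifferential, then $\kappa\equiv1$.*
- (d) *If $A$ is angle-bounded, strongly monotone, or an affine map on a finite-dimensional space, then $\kappa$ is bounded on $[c_0,\infty)\times(0,1)$ for each $c_0>0$.*

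*Proof* The three terms of $q_{ij}$ are nonnegative. Hence the left side of (3) is at most $(q_{12}q_{23}/\lambda)^{1/2}$, which gives (a). For (b), divide (3) by $c$ and compare coefficients.

Angle-boundedness gives $\kappa\le\max\{1,\sigma\}$. A subdifferential satisfies
$$\langle v_1,y_2-y_1\rangle+\langle v_2,y_3-y_2\rangle+\langle v_3,y_1-y_3\rangle\le0,$$
which is angle-boundedness with $\sigma=1$. If $A$ is $\beta$-strongly monotone, the argument for (a) works with $c\beta$ in place of $\lambda$.

Finally, let $A$ be affine with linear part $A_0$, in finite dimension. For $w\in\ker A_0$ we have $\langle A_0y,y+tw\rangle\ge0$ for all real $t$, so the range of $A_0$ is orthogonal to its kernel. Since $A_0$ is bounded below on $(\ker A_0)^\perp$, there is $\beta$ with
$$\langle v_1-v_2,y_2-y_3\rangle\le\beta\|v_1-v_2\|\|v_2-v_3\|.$$
Thus $\kappa\le\max\{1,\beta/c\}$. □

For a function $w$ of a real variable, let $\Delta_hw(t)=w(t)-w(t-h)$. In the next two lemmas, $T$ is a power of $2$ and $\sum_h$ runs over $h=1,2,4,\dots,T$.

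**Lemma 2** *Let $w_1,w_2\in L^2(\mathbb R;\mathcal H)$, with $w_1=0$ outside $[\alpha,\beta]$. Then*
$$\Big|\sum_h\frac1h\int\langle\Delta_hw_1,\Delta_hw_2\rangle\Big|\le8\,\|w_1\|_{L^2}\,\|\Delta_1w_2\|_{L^2(\alpha-T,\beta+T)} .$$

*Proof* Let $w$ equal $\Delta_1w_2$ on $[\alpha-T,\beta+T]$ and $0$ elsewhere. On the support of $\Delta_hw_1$ we have $\Delta_hw_2=\sum_{j=0}^{h-1}w(\cdot-j)$. The sum to be estimated is therefore the inner product of $w_1$ with
$$\sum_h\frac1h\,\Delta_h^*\sum_{j=0}^{h-1}w(\cdot-j).$$
This is a Fourier multiplier applied to $w$. With $s=|1-\exp(i\xi)|$, its symbol has modulus at most
$$\sum_h\frac{|1-\exp(ih\xi)|^2}{hs}\le\sum_{h\le2/s}hs+\sum_{h>2/s}\frac4{hs}\le8 .$$
Plancherel's theorem, in the complexification of $\mathcal H$, completes the proof. □

The following estimate is our main tool. For a finite interval $K$ of integers, $K^\rho$ denotes the set of integers at distance at most $\rho$ from $K$.

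**Lemma 3** *Let $L\ge1$, $z\in S$ and $\kappa=\kappa(1,\lambda)$, and let $\rho\ge1$ be an integer with $\lambda\rho\le L$. For $k\in K^\rho$ let $(y_k,v_k)\in\mathcal G(A)$, $g_k\in\mathcal H$ and $\tau_k\in[1,L]$. Assume that*
$$y_{k-1}-y_k=\tau_k(v_k-g_k)\quad\text{whenever }k-1,k\in K^\rho .$$
*Denote by $V(\cdot)$, $G(\cdot)$ and $D(\cdot)$ the sums, over a set of indices, of*
$$\|v_k\|^2,\qquad\|g_k\|^2,\qquad\langle v_k,y_k-z\rangle+\|v_k\|^2+\lambda\|y_k-z\|^2,$$
*respectively. Then, with $C$ depending only on $L$,*
$$V(K)\le\frac18V(K^\rho)+C\kappa^2\Big(\frac{D(K^\rho)}\rho+G(K^\rho)\Big).$$

*Proof* Let $K=\{k_0,\dots,k_1\}$. Write $V,G,D$ for the sums over $K^\rho$, and put $E=V+G$. A number $\delta\in(0,1/16]$ depending only on $L$ will be chosen at the end. Until then, the constants $C$ depend on $L$ but not on $\delta$.

If $\rho\le\kappa^2/\delta^2$, the claim follows from $V(K)\le D$. So assume $\rho>\kappa^2/\delta^2$, and let $T$ be the power of $2$ with
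$$\frac{\delta\rho}{2\kappa}<T\le\frac{\delta\rho}\kappa .$$
Then $16\le T\le\rho/16$.

Choose times with $t_k-t_{k-1}=\tau_k$, and let $\Omega=(t_{k_0-\rho},t_{k_1+\rho}]$. On $\Omega$, let $y,v,g$ be the step functions equal to $y_k,v_k,g_k$ on $(t_{k-1},t_k]$. Let $\bar y$ be the piecewise affine function with $\bar y(t_k)=y_k$, and put $r=y-\bar y$. All these functions are extended by zero. Almost everywhere on $\Omega$,
$$\bar y'=g-v,\qquad\|r\|\le L\|v-g\| .$$
Thus $v$, $\bar y'$ and $r$ have $L^2(\Omega)$-norms at most $C\sqrt E$, and $g$ has norm at most $C\sqrt G$.

Put $U=[t_{k_0-1}-\rho/2,\,t_{k_1}+\rho/2]$. Its $T$-neighbourhood lies in $\Omega$. For $1\le h\le T$ define
$$\psi_h=-\langle v,\Delta_hy\rangle,\qquad q_h=\langle\Delta_hv,\Delta_hy\rangle+\|\Delta_hv\|^2+\lambda\|\Delta_hy\|^2 .$$
On $U$ we have $q_h\ge0$. The preceding norm bounds and $\lambda h\le L$ give
$$\|\Delta_h\bar y\|_{L^2(U)}+\|\Delta_hy\|_{L^2(U)}\le Ch\sqrt E,\qquad\int_U(|\psi_h|+q_h)\le ChE.\tag{4}$$
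Finally, set
$$\chi(t)=\max\Big\{0,\,1-\frac4\rho\operatorname{dist}\big(t,[t_{k_0-1},t_{k_1}]\big)\Big\},\qquad\Psi_h=\int\chi\psi_h,\qquad Q_h=\int\chi q_h .$$

*Step 1: reduction to the quantities $Q_h$.* For $2h\le T$, inequality (3) at the times $t,t-h,t-2h$ reads
$$\psi_h(t)+\psi_h(t-h)-\psi_{2h}(t)\le\kappa\big(q_h(t)+q_h(t-h)+q_{2h}(t)\big).$$
Multiply by $\chi(t)$ and integrate. Since $|\chi(t+h)-\chi(t)|\le4h/\rho$, estimate (4) yields
$$2\Psi_h-\Psi_{2h}\le\kappa(2Q_h+Q_{2h})+C\kappa h^2E/\rho .\tag{5}$$
Next apply (3) to the points $(z,0)$, $(y(t),v(t))$ and $(y(t-T),v(t-T))$. Integration against $\chi$ gives $\Psi_T\le\kappa(Q_T+2LD)$. Dividing (5) by $2h$ and summing over $h=1,2,4,\dots,T/2$, we therefore get
$$\Psi_1\le3\kappa\sum_h\frac{Q_h}h+C\kappa\Big(\frac DT+\frac{TE}\rho\Big).$$
Within $U$, the function $\psi_1$ equals $\tau_k\langle v_k,v_k-g_k\rangle$ on $(t_{k-1},t_{k-1}+1]$ and vanishes on the rest of $(t_{k-1},t_k]$. Hence $\Psi_1\ge V(K)-L\sqrt{GE}$, and
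$$V(K)\le C\kappa\Big(\sum_h\frac{Q_h}h+\frac DT+\frac{TE}\rho+\sqrt{GE}\Big).\tag{6}$$

*Step 2: the increments of $v$.* Monotonicity gives $\langle v_k-v_{k-1},v_k-g_k\rangle\le0$, so
$$\|v_k\|^2+\tfrac12\|v_k-v_{k-1}\|^2\le\|v_{k-1}\|^2+2\|g_k\|^2 .$$
Some integer $m\in[k_0-\rho,k_0-3\rho/4]$ satisfies $\|v_m\|^2\le4V/\rho$, and $t_m+1$ lies to the left of $U$. Summing over $m<k\le k_1+\rho$ gives
$$\|\Delta_1v\|_{L^2(U)}^2\le\sum_{k=m+1}^{k_1+\rho}\|v_k-v_{k-1}\|^2\le\frac{8E}\rho+4G.\tag{7}$$

*Step 3: estimate of the $Q_h$.* From $y=\bar y+r$ and $v=g-\bar y'$ we obtain, almost everywhere on $U$,
$$q_h=-\tfrac12\big(\|\Delta_h\bar y\|^2\big)'+\lambda\|\Delta_hy\|^2+\langle\Delta_hg,\Delta_h\bar y\rangle+\langle\Delta_h(r+v),\Delta_hv\rangle .$$
The first two terms contribute at most $Ch^2E/\rho$ to $Q_h$. This follows from (4), using integration by parts for the first term and $\lambda\le L/\rho$ for the second.

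For the last two terms we use the identity
$$\chi\,\Delta_hw=\Delta_h(\chi w)-(\Delta_h\chi)\,w(\cdot-h)$$
with $w=g$ and $w=r+v$. The parts containing $\Delta_h\chi$ again contribute at most $Ch^2E/\rho$. To the remaining parts apply Lemma 2, with $(w_1,w_2)=(\chi g,\bar y)$ and $(w_1,w_2)=(\chi(r+v),v)$. By (4) and (7),
$$\sum_h\frac{Q_h}h\le C\Big(\frac{TE}\rho+\sqrt{GE}+\frac E{\sqrt\rho}\Big).$$

Insert this in (6), and use
$$\frac{\kappa T}\rho\le\delta,\qquad\frac\kappa{\sqrt\rho}\le\delta,\qquad\frac\kappa T\le\frac{2\kappa^2}{\delta\rho},\qquad\kappa\sqrt{GE}\le\delta E+\frac{\kappa^2G}\delta .$$
We find that $V(K)\le C_0\delta E+C_0\delta^{-1}\kappa^2(D/\rho+G)$, where $C_0$ depends only on $L$. The choice $\delta=\min\{1/16,1/(8C_0)\}$ proves the lemma. □

Two known results will also be needed. The first is Xu's lemma [4]. The second is due to Wang and Cui [11], and is also the error-free case of [7, Theorem 1].

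**Lemma 4** *Assume* (ii). *If $s_n,b_n,b_n'\ge0$ satisfy $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nb_n+b_n'$, with $b_n\to0$ and $\sum b_n'<\infty$, then $s_n\to0$.*

**Lemma 5** *Assume* (i), (ii) *and $S\ne\emptyset$. Then the sequence* (1) *with $e_n\equiv0$ converges strongly to $P_S(u)$.*

## 3 Convergence analysis

Throughout this section $A$ is maximal monotone, $S\neq\emptyset$, and (i) and (ii) hold. We put $z=P_S(u)$ and $\kappa_n=\kappa(c_n,\lambda_n)$. The letter $M$ denotes constants that may change from line to line.

A nonnegative sequence $(b_n)$ is called *negligible* if
$$\lim_{n\to\infty}\sum_{k=0}^nb_k\prod_{j=k+1}^n(1-\lambda_j)=0 .$$
By Lemma 4, every sum of a summable sequence and a sequence of order $o(\lambda_n)$ is negligible.

A sequence $(N_n)$ of positive integers is called a *scale* if there is $R\ge1$ such that, for all large $n$,
$$N_n\le\frac n2,\qquad N_n\lambda_n\le R,\qquad\frac{N_k}{N_n},\ \frac{c_k}{c_n},\ \frac{\lambda_k}{\lambda_n}\in\Big[\frac1R,R\Big]\quad(k\in W_n),$$
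where $W_n=\{k:|k-n|<N_n\}$. Thus $N_n$ is a number of steps over which the parameters change by a bounded factor. The sequence $N_n\equiv1$ is a scale for any parameters. Given a scale, set
$$\theta_n=\min\{\kappa_n,\sqrt{N_n}\},\qquad B_n=\{k:n\le k<n+N_n/2\}.$$
By Lemma 1(b), $\theta_k/\theta_n\in[R^{-2},R^2]$ for large $n$ and $k\in W_n$.

For a sequence generated by (1), write $d_k=x_k-\tilde x_k$ and $v_k=(d_k+e_k)/c_k\in A\tilde x_k$. Put
$$\Gamma_k=c_k\langle v_k,\tilde x_k-z\rangle+\|d_k\|^2+\lambda_k\big(\|\tilde x_k-z\|^2+\|u-z\|^2\big).$$
Every term is nonnegative, so $\|d_k\|^2\le\Gamma_k$. The next lemma improves this bound, on average, by the factor $\theta_n^2/N_n$.

**Lemma 6** *Let $(N_n)$ be a scale. Suppose that $\theta_n\eta_n\to0$, or that $A$ is a subdifferential and $\limsup\eta_n<1$. Then there are $M$ and $n_0$, independent of the errors, such that every sequence satisfying* (1) *and* (2) *obeys*
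$$\sum_{k\in B_n}\|d_k\|^2\le M\frac{\theta_n^2}{N_n}\sum_{k\in W_n}\Gamma_k\qquad(n\ge n_0).\tag{8}$$

*Proof* Let $n$ be large, $N=N_n$ and $\Sigma=\sum_{k\in W_n}\Gamma_k$. If $N\le2$ or $\theta_n^2=N$, then (8) holds with $M=2$. We may thus assume that $N\ge3$ and $\theta_n=\kappa_n$. With $a_k=\lambda_{k-1}(u-\tilde x_{k-1})$ we have
$$\tilde x_{k-1}-\tilde x_k=d_k-a_k,\qquad\|a_k\|^2\le\frac{2R^2}N\Gamma_{k-1}\quad(k-1\in W_n).\tag{9}$$

*Case 1: $\theta_n\eta_n\to0$.* Then $\epsilon_n:=\max_{k\in W_n}\theta_k\eta_k\to0$. Let $\ell=\lfloor N/2\rfloor$, so that $k-1,k\in W_n$ for all $k\in B_n^\ell$. We apply Lemma 3 to the operator $\hat cA$, where $\hat c=c_n/R$, and to the points $(\tilde x_k,\hat cv_k)$ of its graph. The other data are
$$L=R^2,\qquad\lambda=\lambda_n,\qquad\tau_k=c_k/\hat c,\qquad g_k=(e_k+a_k)/\tau_k .$$
The required recursion follows from (9). The modulus $\kappa=\kappa(\hat c,\lambda_n)$ is at most $R^2\theta_n$, so $\kappa\eta_k\le R^4\epsilon_n$ on $W_n$.

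For large $n$ we have $\eta_k\le1/2$ on $W_n$, and hence
$$\frac{\|d_k\|}{2R^2}\le\|\hat cv_k\|\le2\|d_k\| .\tag{10}$$
In the notation of Lemma 3, (9) and (10) give, for every interval $K\subset B_n^\ell$,
$$V(K)\le D(K)\le M\Sigma,\qquad\kappa^2G(K)\le M\epsilon_n^2V(K)+M\kappa^2\Sigma/N .$$
Once $\epsilon_n$ is small enough, Lemma 3 therefore yields
$$V(K)\le\tfrac14V(K^\rho)+M\kappa^2\Sigma/\rho\qquad(1\le\rho\le\ell,\ K^\rho\subset B_n^\ell).$$

We remove the first term on the right by an iteration familiar from elliptic regularity theory [22]. Let $2^p\le\ell+1<2^{p+1}$. Starting from $K=B_n$, enlarge the interval successively by $\rho=2^{p-1},2^{p-2},\dots,1$. The total enlargement is at most $\ell$, so
$$V(B_n)\le4^{-p}V(B_n^\ell)+M\kappa^2\Sigma\sum_{j=0}^{p-1}4^{-j}2^{j+1-p}\le M\kappa^22^{-p}\Sigma .$$
Since $2^p\ge N/4$, this and (10) prove (8).

*Case 2: $A=\partial f$ and $\eta_k\le\eta<1$ for large $k$.* The numbers $F_k=f(\tilde x_k)-f(z)$ satisfy $0\le c_kF_k\le\Gamma_k$. By the subgradient inequality and (9),
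$$c_k(F_{k-1}-F_k)\ge\langle d_k+e_k,d_k-a_k\rangle\ge\frac{1-\eta}2\|d_k\|^2-\frac2{1-\eta}\|a_k\|^2 .$$
Choose $m$ with $n-N<m<n$ and $\Gamma_m\le\Sigma/(N-1)$. Multiply the last inequality by $c_n/c_k$ and sum over $m<k<n+N$. Using (9), we get
$$\sum_{k\in B_n}\|d_k\|^2\le M\Big(c_nF_m+\frac\Sigma N\Big)\le\frac{M\Sigma}N ,$$
which is (8). □

We can now prove the main result.

**Theorem 1** *Let $(N_n)$ be any scale, and let $\theta_n=\min\{\kappa_n,\sqrt{N_n}\}$. For all $x_0,u\in\mathcal H$, every sequence satisfying* (1) *and* (2) *converges strongly to $P_S(u)$ under the following conditions:*

- (i) $c_n\ge c>0$;
- (ii) $\lim_n\lambda_n=0$, $\sum_n\lambda_n=\infty$;
- (iii) *either $\lim_n\theta_n\eta_n=0$, or $A$ is a subdifferential and $\limsup_n\eta_n<1$;*
- (iv) *the sequence $(\theta_n^2\eta_n^2/N_n)$ is negligible.*

For $N_n\equiv1$ we have $\theta_n=1$, and (iii) and (iv) together say only that $(\eta_n^2)$ is negligible. This case already contains both alternatives of (TW), with no further assumption on the operator or the parameters.

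*Proof* Split the nonnegative integers into consecutive intervals $K_0,K_1,\dots$ with
$$2R^2\le\sum_{k\in K_j}\lambda_k<2R^2+1 .$$
Define
$$E_j=\sum_{k\in K_j}\|e_k\|,\qquad\bar E_j=\max_{i\le j}E_i,\qquad\delta_j^2=\sum_{k\in K_j}\frac{\theta_k^2\eta_k^2}{N_k}.$$
The products $\prod_{k\in K_j}(1-\lambda_k)$ are at most $1/2$. They are also bounded away from zero, because $\lambda_k\to0$. Hence (iv) implies $\delta_j\to0$.

Let $(\bar x_n)$ be the error-free sequence with $\bar x_0=x_0$. By Lemma 5, $\bar x_n\to z$. Nonexpansiveness gives
$$\|x_{k+1}-\bar x_{k+1}\|\le(1-\lambda_k)\big(\|x_k-\bar x_k\|+\|e_k\|\big),$$
and therefore
$$\|x_k-\bar x_k\|\le\sum_{i=0}^l2^{1+i-l}E_i\qquad(k\in K_l).\tag{11}$$
It suffices to show that $E_j\to0$. We claim that, for all large $j$,
$$E_j\le M\delta_j(1+\bar E_j),\tag{12}$$
with $M$ independent of $j$ and of the errors.

Fix $j$. Neither side of (12) involves the errors after $K_j$, and replacing those errors by zero preserves (2). We may thus assume that they vanish. Then (11) and $\|\tilde x_k-z\|\le\|x_k-z\|+\|e_k\|$ give
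$$\|x_k-z\|+\|\tilde x_k-z\|\le M(1+\bar E_j)\quad\text{for all }k .$$
We also have
$$\begin{aligned}\|x_k-z\|^2&=\|\tilde x_k-z\|^2+\|d_k\|^2+2\langle c_kv_k-e_k,\tilde x_k-z\rangle,\\ \|x_{k+1}-z\|^2&\le(1-\lambda_k)\|\tilde x_k-z\|^2+\lambda_k\|u-z\|^2 .\end{aligned}$$
These two relations imply
$$\Gamma_k\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+2\lambda_k\|u-z\|^2+2\|e_k\|\|\tilde x_k-z\| .$$
Summing over $K_j^*=K_{j-1}\cup K_j\cup K_{j+1}$, we obtain
$$\sum_{k\in K_j^*}\Gamma_k\le M(1+\bar E_j)^2.\tag{13}$$

Take $n_0$ from Lemma 6, so large that the scale inequalities hold for $n\ge n_0$. Put $m_0=n_0$ and $m_{i+1}=m_i+\lceil N_{m_i}/2\rceil$. The sets $B_{m_i}$ partition $\{k\ge n_0\}$.

If $k\in W_{m_i}$, then $|m_i-k|<RN_k$ and $m_{i+1}-m_i\ge N_k/(2R)$. So each $k$ lies in at most $4R^2+1$ of the sets $W_{m_i}$. Moreover, $\sum_{k\in W_{m_i}}\lambda_k<2R^2$, so any $W_{m_i}$ that meets $K_j$ is contained in $K_j^*$.

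The weights $N_k/\theta_k^2$ are comparable on each $W_{m_i}$. Applying (8) to all the $B_{m_i}$ that meet $K_j$, we conclude that
$$\sum_{k\in K_j}\frac{N_k}{\theta_k^2}\|d_k\|^2\le M\sum_{k\in K_j^*}\Gamma_k .$$
By (2) and the Cauchy–Schwarz inequality, $E_j$ is at most $\delta_j$ times the square root of the left side. Together with (13), this proves (12).

Return now to the original errors. For large $j$, (12) gives $E_j\le\frac12(1+\bar E_j)$, and hence $\bar E_j\le\max\{\bar E_{j-1},1\}$. So $(\bar E_j)$ is bounded, and (12) shows that $E_j\to0$. □

Call a positive sequence $(b_n)$ *regular* if the ratios $b_k/b_n$, for $1\le n\le k\le2n$, are bounded above and away from zero. Any sequence comparable to $n^\alpha(\ln n)^\beta$ for large $n$ is regular; monotonicity is not required.

**Theorem 2** *Let $(c_n)$ and $(\lambda_n)$ be regular and satisfy* (i) *and* (ii). *Every sequence satisfying* (1) *and* (2) *converges strongly to $P_S(u)$ if*
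$$\kappa_n^2\eta_n^2=o\big(\min\{1,n\lambda_n\}\big).\tag{14}$$
*When $\liminf n\lambda_n>0$, this means $\kappa_n\eta_n\to0$. If moreover $A$ belongs to one of the classes in Lemma* 1(c) *or* (d), *it means $\eta_n\to0$.*

*Proof* By regularity, $N_n=\lceil\min\{(n+1)/4,\,1/\lambda_n\}\rceil$ is a scale. It satisfies $1/N_n\le4\max\{1/n,\lambda_n\}$. Thus (14) gives $\theta_n\eta_n\to0$ and $\theta_n^2\eta_n^2/N_n=o(\lambda_n)$, and Theorem 1 applies. □

For convex minimization we obtain a necessary and sufficient condition.

**Theorem 3** *Let $(c_n)$ and $(\lambda_n)$ be regular and satisfy* (i), (ii) *and $\liminf n\lambda_n>0$. Let $\dim\mathcal H\ge2$ and $\limsup\eta_n<1$. The following are equivalent:*

- (a) *for every subdifferential $A$ with $S\ne\emptyset$ and all $x_0,u$, every sequence satisfying* (1) *and* (2) *converges strongly to $P_S(u)$;*
- (b) *the sequence $(\lambda_n\eta_n)$ is negligible.*

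*For $\lambda_n=1/(n+2)$, condition* (b) *says that $\frac1n\sum_{k<n}\eta_k\to0$.*

*Proof* Assume (b). For a subdifferential, $\theta_n=1$. The scale used for Theorem 2 gives $\eta_n^2/N_n\le M\lambda_n\eta_n$, so (a) follows from Theorem 1.

Assume (a). Take orthonormal vectors $p$ and $u$, and let $A$ be the subdifferential of the indicator function of the line $\mathbb Rp$. Each $J_c$ is the projection onto this line, and $P_S(u)=0$. Let $x_0=e_0=0$ and $e_n=\lambda_{n-1}\eta_np$ for $n\ge1$. Then $x_n=s_np+\lambda_{n-1}u$ for $n\ge1$, where
$$s_1=0,\qquad s_{n+1}=(1-\lambda_n)s_n+(1-\lambda_n)\lambda_{n-1}\eta_n .$$
Since $\|\tilde x_n-x_n\|\ge\lambda_{n-1}$, criterion (2) holds. Hence $s_n\to0$, which means that $((1-\lambda_n)\lambda_{n-1}\eta_n)$ is negligible. By regularity this gives (b).

The last assertion follows from $\prod_{j=k+1}^n(1-\lambda_j)=(k+2)/(n+2)$. □

We next show that $1/\kappa_n$ is the correct order for each individual normal operator with $\kappa_n\to\infty$. A complex Hilbert space is regarded as a real one by taking the real part of its inner product. A normal operator, bounded or not, is then maximal monotone if its spectrum $\sigma(A)$ lies in $\{\operatorname{Re}\zeta\ge0\}$.

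**Theorem 4** *Let $A$ be such a normal operator, and put*
$$\omega_{c,\lambda}(\zeta)=c\operatorname{Re}\zeta+c^2|\zeta|^2+\lambda,\qquad m(c,\lambda)=\sup_{\zeta\in\sigma(A)}\frac{c|\zeta|}{\omega_{c,\lambda}(\zeta)} .$$

- (a) $m(c,\lambda)/6\le\kappa(c,\lambda)\le\max\{1,m(c,\lambda)\}$.
- (b) *Let $(c_n)$ and $(\lambda_n)$ be as in Theorem* 3, *and suppose that $\kappa_n\to\infty$. Then, for $u=0$ and some constant $M_0$, there is a sequence satisfying* (1) *and* (2) *with $\eta_n=M_0/\kappa_n$ such that $\liminf\|x_n-P_S(u)\|>0$.*

*Proof* (a) By the spectral theorem, $q_{ij}=\|\omega_{c,\lambda}(A)^{1/2}(y_i-y_j)\|^2$, and the left side of (3) is at most $m(c,\lambda)\sqrt{q_{12}q_{23}}$. This gives the upper bound.

For $0\ne\zeta\in\sigma(A)$, take unit vectors $p_j$ with $(A-\zeta)p_j\to0$. Apply (3) with $y_1-y_2=p_j$ and $y_2-y_3=\zeta p_j/|\zeta|$. In the limit we get $c|\zeta|\le6\kappa\,\omega_{c,\lambda}(\zeta)$, which is the lower bound.

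(b) Write $\omega_n=\omega_{c_n,\lambda_n}$. By (a), regularity and Lemma 1(b), for each large $j$ there is $\zeta_j\in\sigma(A)$ with
$$\omega_n(\zeta_j)\le Mc_n|\zeta_j|/\kappa_n\qquad(2^{j-1}\le n\le2^{j+1}).\tag{15}$$
This forces $0<c_n|\zeta_j|\le M/\kappa_n$. So $\zeta_j\to0$, each value occurs finitely often, and the set $Z$ of values consists of isolated points. For $\zeta\in Z$ and $n\ge1$ put
$$\chi_\zeta(n)=\sum_{j:\,\zeta_j=\zeta}\max\{0,1-|\log_2n-j|\},\qquad\pi_\zeta(n)=\prod_{k=0}^n\frac{|1+c_k\zeta|}{1+c_k\zeta}.$$
Each $\chi_\zeta$ has finite support. For large $n$, at most two of the numbers $\chi_\zeta(n)$ are nonzero, their sum is $1$, and
$$\sum_\zeta|\chi_\zeta(n)-\chi_\zeta(n-1)|\le M/n\le M\lambda_n .$$
Using the spectral subspaces of small disjoint discs around the points of $Z$, choose orthonormal vectors $p_\zeta$ such that $c_n\|(A-\zeta)p_\zeta\|\le\lambda_n$ whenever $\chi_\zeta(n)\ne0$.

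For large $n$ define
$$y_n=\sum_\zeta\chi_\zeta(n)\pi_\zeta(n)p_\zeta,\qquad x_n=(1-\lambda_{n-1})y_{n-1},\qquad e_n=y_n+c_nAy_n-x_n .$$
Then (1) holds with $u=0$ and $\tilde x_n=y_n$, and $\|y_n\|\ge1/\sqrt2$. Up to a vector of norm at most $\lambda_n$, the error $e_n$ equals
$$\sum_\zeta\Big(|1+c_n\zeta|\,\chi_\zeta(n)-(1-\lambda_{n-1})\chi_\zeta(n-1)\Big)\pi_\zeta(n-1)p_\zeta .$$
Put $b_n=\sum_\zeta\chi_\zeta(n)c_n|\zeta|$. Since $0\le|1+c_n\zeta|-1\le\omega_n(\zeta)$ and $\lambda_n\le\omega_n(\zeta)$, inequality (15) gives
$$\|e_n\|+\lambda_n\le M\sum_\zeta\chi_\zeta(n)\omega_n(\zeta)\le Mb_n/\kappa_n .$$
Consequently, for large $n$,
$$\|x_n-y_n\|=\|c_nAy_n-e_n\|\ge b_n/\sqrt2-\lambda_n-\|e_n\|\ge b_n/2 .$$
Thus (2) holds with $\eta_n=M_0/\kappa_n$ for all $n$ greater than some $n_1$.

For $n\le n_1$ take $e_n=0$, and redefine the earlier terms backwards from $y_{n_1}$ by
$$x_n=(I+c_nA)y_n,\qquad y_{n-1}=x_n/(1-\lambda_{n-1}).$$
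This is possible because $y_{n_1}$ lies in the domain of every power of $A$. Finally, $P_S(0)=0$ and $\liminf\|x_n\|\ge1/\sqrt2$. □

In the two examples below, $\asymp$ denotes equality up to bounded factors.

**Example 1** Let $1<s\le2$, and let $A=\partial_x+(-\partial_x^2)^{s/2}$ on $L^2(\mathbb R;\mathbb C)$. This operator is normal, with spectrum $\{i\xi+|\xi|^s:\xi\in\mathbb R\}$. The quotient defining $m(1,\lambda)$ is comparable to $|\xi|/(|\xi|^s+\lambda)$ for $|\xi|\le1$, and is at most $1$ for $|\xi|\ge1$. Hence
$$\kappa(1,\lambda)\asymp\lambda^{-\gamma},\qquad\gamma=1-1/s\in(0,1/2].$$
Take $c_n\equiv1$ and $(\lambda_n)$ as in Theorem 3. By Theorems 2 and 4, the condition $\eta_n=o(\lambda_n^\gamma)$ guarantees convergence, while $\eta_n=O(\lambda_n^\gamma)$ does not. The order found by Tian and Wang is the endpoint $s=2$.

The last example shows that the factor $n\lambda_n$ in (14) is needed, and that the regularity of $(c_n)$ cannot simply be omitted, even for a convex quadratic function.

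**Example 2** Consider the two parameter choices

- (α) $c_n=1$ and $\lambda_n=1/((n+2)\ln(n+2))$;
- (β) $c_n=2^n$ and $\lambda_n=1/(n+2)$.

Put $t_n=c_0+\dots+c_n$. In both cases $t_{n-1}\asymp t_n$ and $\lambda_n\asymp c_n/(t_n\ln t_n)$. For subdifferentials, $\eta_n^2=o(1/\ln t_n)$ guarantees convergence. This follows from Theorem 2 in case (α), and from Theorem 1 with $N_n\equiv1$ in case (β). We show that $O(1/\ln t_n)$ is not enough.

Let $\mathcal H=L^2((0,1/3),\mu)$ with $d\mu=d\xi/(\xi\ln^2\xi)$, so that $\mu((0,\xi))=1/\ln(1/\xi)$. Let $A$ be multiplication by $\xi$, which is the gradient of a convex quadratic function, and let $u=0$. The functions $\pi_n(\xi)=\prod_{k\le n}(1+c_k\xi)^{-1}$ satisfy
$$\exp(-t_n\xi)\le\pi_n(\xi)\le(1+t_n\xi)^{-1}.$$
For upper bounds, split the integrals at $t_n^{-1/2}$. For lower bounds, integrate over $(0,1/t_n)$ or $(1/(2t_n),1/t_n)$. For large $n$ this gives
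$$\|\pi_n\|^2\asymp\frac1{\ln t_n},\qquad\langle A\pi_n,\pi_n\rangle\le\frac M{t_n\ln^2t_n},\qquad\|A\pi_n\|\ge\frac1{Mt_n\ln t_n}.$$

Put $y_n=\pi_n/\|\pi_n\|$, and define $x_n$ and $e_n$ from $y_n$ as in the proof of Theorem 4. Since $\pi_{n-1}^2-\pi_n^2\le2c_n\xi\pi_{n-1}^2$, we get
$$\|e_n\|=\frac{\|\pi_{n-1}\|}{\|\pi_n\|}-1+\lambda_{n-1}\le\frac{Mc_n}{t_n\ln t_n},\qquad\|c_nAy_n\|\ge\frac{c_n}{Mt_n\sqrt{\ln t_n}} .$$
As $x_n-y_n=c_nAy_n-e_n$, criterion (2) holds for large $n$ with $\eta_n=M_0/\sqrt{\ln t_n}$. The first steps are made exact as before. The resulting sequence has $\|x_n\|\to1$, whereas $P_S(u)=0$.
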